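# Arbitrarily Tight Safety Bounds in Polynomial Time for Sparse Small-Gain Networks with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal bounds on the safety probability of a stochastic system usually come from stochastic barrier functions (SBFs) or finite abstractions. For coupled nonlinear systems, neither is known to reach a prescribed accuracy at a cost polynomial in the dimension. We achieve this for bounded-degree networks of fixed-dimensional subsystems with Lipschitz closed-loop dynamics, additive isotropic Gaussian noise, and local polyhedral unsafe regions, under a small-gain condition on row and column sums. For a given initial state, a deterministic algorithm encloses the probability that the whole network stays safe in an interval of length $\varepsilon$. Its running time is polynomial in the number of subsystems, the horizon, and $1/\varepsilon$, although the degree is large. If the noise-free trajectory stays a sufficiently large constant number of standard deviations from the unsafe regions, the error is also relative. For every gain above one, this relative approximation is NP-hard. For lattice networks with half-space constraints, we also treat initial boxes with sides comparable to the noise, in polynomial time for each fixed accuracy.

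**Index Terms:** Probabilistic Safety, Stochastic Networks, Barrier Function, Finite Abstraction, Computational Complexity

## I. Introduction

Vehicle fleets, buildings, and power networks consist of many noisy components, and one local violation can make the whole system unsafe. Certifying such a system means bounding the probability of an event that involves every component at every time step.

This probability solves a dynamic programming (DP) problem [2]. Laurenti and Lahijanian [1] showed that SBFs [3] and finite abstractions [4] both approximate this DP, with abstractions gaining accuracy at a cost exponential in the dimension. They identified high dimension as a main obstacle and asked whether the strengths of the two methods can be combined.

Later work established convergence for further classes of abstractions [5] and completeness of barrier conditions in continuous time [6]. It also made time-varying certificates cheaper to synthesize [7]. Compositional methods based on small-gain conditions [8], [9] handle large networks, but do not guarantee a prescribed distance from the true probability. Factored abstractions [10] do, but analyzing them remains exponential in general. To our knowledge, no existing method for coupled nonlinear networks is at once *sound*, *arbitrarily tight*, and *polynomial in the dimension*.

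This paper gives such a method for sparse Lipschitz networks with Gaussian noise, under a small-gain condition. It combines polynomially many grid abstractions, each involving logarithmically many variables. The main contributions, for this class of systems, are:

- a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, for the safety probability from a given initial state, and a time-varying SBF of the same accuracy (Theorem 1, Corollary 1);
- a bound on joint cumulants of all orders of small measurable local functions of the trajectory, on which the algorithm rests (Theorem 2);
- an approximation scheme for initial boxes with sides comparable to the noise, on lattices with half-space constraints (Theorem 3); and
- hardness results for gains above one, for initial boxes on general sparse graphs, and for control synthesis (Theorem 4).

The algorithm follows Barvinok's interpolation method [11], with the connected-set enumeration of Patel and Regts [12]. The closest results for continuous variables are quasi-polynomial algorithms for weak perturbations of product measures [13], [14]. For finite spin systems, polynomial algorithms and zero-freeness follow from coupling independence under all conditionings [15], [16]. Here the states are unbounded, the constraints are hard, and only the forward dynamics are assumed to contract.

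Section II states the problem. Section III gives the positive results and Section IV the negative ones. Section V compares the method with existing ones, and Section VI concludes. The proofs are in Section VII.

## II. Probabilistic Safety for Stochastic Networks

Consider $n$ subsystems with states $x_i\in\mathbb R^d$ and dynamics

$$x_i[k+1]=f_{i,k}(x[k])+\sigma w_i[k], \tag{1}$$

where $\sigma>0$ and the $w_i[k]$ are independent standard Gaussian vectors. The maps $f_{i,k}$ describe the closed loop under a given deterministic Markov policy. We write $|\cdot|$ for the Euclidean norm, $X_{\rm u}$ for the unsafe set, and $X_{\rm s}$ for its complement.

**Definition 1 (Probabilistic Safety [1]).** For a horizon $H$,

$$P_{\rm s}(x_0)=P\big(x[k]\in X_{\rm s},\ 0\le k\le H\mid x[0]=x_0\big),\qquad P_{\rm s}(X_0)=\inf_{x_0\in X_0}P_{\rm s}(x_0).$$

**Assumption 1 (Sparsity).** Each $f_{i,k}$ depends only on the subsystems in a set $N_i$. The unsafe set is $X_{\rm u}=\bigcup_r\{x: x_{M_r}\in O_r\}$, where $M_r$ is a nonempty set of subsystems and $O_r$ is a closed convex polyhedron. Each of the sets $N_i,M_r$ has at most $\Delta$ elements. Each subsystem belongs to at most $\Delta$ of them, counted with multiplicity.

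**Assumption 2 (Gain $\rho$).** There is a nonnegative matrix $\Gamma$ such that

$$|f_{i,k}(x)-f_{i,k}(x')|\le\sum_{j\in N_i}\Gamma_{ij}|x_j-x_j'|,$$

and all row and column sums of $\Gamma^\ell$ are at most $K\rho^\ell$ for every $\ell\ge0$. The *small-gain condition* is $\rho<1$.

*Remark 1.* Assumption 2 holds with $K=1$ if the row and column sums of $\Gamma$ are at most $\rho$. The dynamics may be unbounded and nonsmooth, so saturations and local ReLU controllers are allowed. Assumption 1 covers state bounds, spacing constraints, and collisions between neighbors. The safe set need not be convex.

The *nominal trajectory* $\bar x$ solves (1) without noise from $x_0$. The *margin* is the minimum of $\operatorname{dist}(\bar x_{M_r}[k],O_r)/\sigma$ over all $r$ and $1\le k\le H$.

An instance lists $n$ and $H$ in unary, the sets $N_i,M_r$, and rational data for $\sigma$, $x_0$, and the $O_r$. We assume that $f_{i,k}$ can be evaluated at a rational point to $b$ bits in time polynomial in $b$, the length of the point, and the instance size. Unless stated otherwise, constants and $O(\cdot)$ depend only on $d,\Delta,K,\rho$.

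## III. Safety Bounds in Polynomial Time

**Theorem 1.** *Fix $d,\Delta,K$ and $\rho<1$. There are a constant $R$ and a deterministic algorithm with the following property. Given $\varepsilon\in(0,1)$ and an instance satisfying Assumptions 1 and 2, it returns rationals $\underline p,\overline p$ with*

$$\underline p\le P_{\rm s}(x_0)\le\overline p,\qquad \overline p-\underline p\le\varepsilon,$$

*in time polynomial in the instance size and $1/\varepsilon$. If the margin is at least $R$, then also $\overline p\le(1+\varepsilon)\underline p$.*

*Remark 2.* No relation between noise and coupling is required, and $\sigma$ affects the time bound only through its bit length. The constant $R$ does not grow with $n$ or $H$. The relative bound therefore covers probabilities that are exponentially small in $nH$.

**Corollary 1.** *Under Assumptions 1 and 2 with $\rho<1$, there are functions $B_0,\dots,B_H\ge0$ that equal $1$ on $X_{\rm u}$ and satisfy*

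$$\mathbb E\big[B_{k+1}(x[k+1])\mid x[k]=x\big]\le B_k(x)\ \text{ on }X_{\rm s},\qquad B_0\le 1-P_{\rm s}+\varepsilon\ \text{ everywhere}.$$

*Each $B_k(x)$ is computable deterministically in time polynomial in the instance size, $1/\varepsilon$, and the length of the rational point $x$.*

### A. Dynamic Programming for Cumulants

We first unroll time. Let $\Lambda=K/(1-\rho)$. Compute a rational sequence $\tilde x$ with $\tilde x[0]=x_0$ and $|\tilde x_i[k+1]-f_{i,k}(\tilde x[k])|\le\sigma$, by rounding to a fixed grid. The row-sum bound gives polynomial bit length and $|\tilde x_i[k]-\bar x_i[k]|\le\Lambda\sigma$.

For $1\le k\le H$, introduce two kinds of vertices.

- A *state vertex* $v=(i,k)$ carries $y_v=(x_i[k]-\tilde x_i[k])/\sigma$. For $k\ge2$, its parents are the $(j,k-1)$ with $j\in N_i$.
- A *constraint vertex* $v=(r,k)$ has parents $(i,k)$, $i\in M_r$. It carries an independent standard Gaussian $y_v$ and has zero gains. We write $O_v$ for $O_r$ in the new coordinates.

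The result is an instance of the following model.

**Definition 2.** A *small-gain network* has vertices $1,\dots,N$, parent sets $\mathrm{pa}(v)\subseteq\{1,\dots,v-1\}$, and states

$$y_v=g_v(y_{\mathrm{pa}(v)})+w_v$$

with independent standard Gaussian noises. Each vertex has at most $\Delta$ parents and $\Delta$ children. We require $|g_v(0)|\le1$, and $g_v$ is $\Gamma_{vu}$-Lipschitz in $y_u$. The gain $\Gamma(P)$ of a directed path $P$ is the product of its edge gains. The paths with $\ell$ edges that start at a given vertex have total gain at most $K\rho^\ell$, with $\rho<1$. The same holds for those that end at a given vertex.

Put $[v]=\{v\}\cup\mathrm{pa}(v)$. Let $\gamma$ denote the standard Gaussian measure, and its density, in any dimension. For a function $\varphi_v$ of $y_{[v]}$, let $\|\varphi_v\|_q$ be its norm in $L^q(\gamma)$. Let $\kappa(B)$ be the joint cumulant of $(\varphi_v)_{v\in B}$ under the law of the network.

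**Theorem 2.** *There are constants $q\ge2$ and $\delta\in(0,1)$ such that the following holds in every small-gain network. If the $\varphi_v$ are complex measurable functions of $y_{[v]}$ with $\|\varphi_v\|_q\le\delta$, then*

$$\sum_{B\ni v}2^{|B|}|\kappa(B)|\le1\quad\text{for every }v. \tag{2}$$

*Moreover, $Z_A=\mathbb E\prod_{v\in A}(1+\varphi_v)$ is nonzero for every vertex set $A$, and*

$$|Z_A/Z_{A\setminus v}-1|\le1/2\quad\text{for every }v\in A. \tag{3}$$

The proof runs a backward DP on conditional cumulants. Each step differentiates with respect to one state, and the gain condition controls the resulting sum over paths. The difficulty is that the dynamics have only one derivative and the $\varphi_v$ have none. We therefore *freeze* every state on which an earlier factor depends. A derivative that reaches a frozen state is absorbed by its Gaussian density.

*Remark 3.* Mixing pathwise and likelihood-ratio derivatives is familiar from gradient estimation [18]. We also use the Maurey–Pisier rotation [19] and polymer estimates in the style of [20], [21]. The new step is to iterate the mixed derivative to all orders without losing anything in the condition $\rho<1$.

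### B. Local Abstractions

Let $h\in(0,1)$ be a small rational constant. Let $Q_l$ round every coordinate down to a multiple of $h2^{-l}$. For $z\in\mathbb C$, define

$$g_v^z(y)=z\,g_v(Q_0y)+\sum_{l\ge1}z^{l+1}\big(g_v(Q_ly)-g_v(Q_{l-1}y)\big).$$

For a constraint vertex, let $l_v(y)$ be the first level at which the closed grid cube of $y_{\mathrm{pa}(v)}$ lies in $O_v$. Put $I_v^z=z^{l_v+1}$, or $I_v^z=0$ if there is no such level. We call a constraint *light* or *heavy* according to the size of $\gamma(O_v)$, as specified in Section VII-C. Define

$$Z(z,\lambda)=\int\prod_v\gamma(y_v-g_v^z)\prod_{v\text{ light}}(1-I_v^z)\prod_{v\text{ heavy}}(1-\lambda I_v^z)\,dy, \tag{4}$$

where $\gamma$ is extended holomorphically. Then $Z(0,\lambda)=1$, and $Z(1,1)=P_{\rm s}(x_0)$ for $x_0\in X_{\rm s}$.

Each coupling, constraint, and grid refinement costs one power of $z$, much as in a sparse grid [22]. A Taylor term of order $L$ is thus an abstraction of $O(L)$ variables with $e^{O(L)}$ relevant cells. Theorem 2 implies that order $L=O(\log(N/\varepsilon))$ suffices.

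### C. Sets of Initial States

A network is a *$D$-dimensional lattice network* if its subsystems occupy given distinct points of $\mathbb Z^D$ and every set $\{i\}\cup N_i$ and $M_r$ has sup-norm diameter at most $\Delta$.

**Theorem 3.** *Fix $d,\Delta,K,D,J$ and $\rho<1$. Consider $D$-dimensional lattice networks that satisfy Assumptions 1 and 2 and in which every $O_r$ is a half-space. Let $X_0\subseteq X_{\rm s}$ be a rational box with sides at most $J\sigma$. Then an interval of length $\varepsilon$ containing $P_{\rm s}(X_0)$ can be computed deterministically in time $C(\varepsilon)$ times a fixed polynomial in the instance size.*

## IV. Limits of Tractability

**Theorem 4.** *The following hold under Assumptions 1 and 2 with $d=K=1$ and $\Delta=4$.*

1. *Fix any $\rho>1$ and any $R$. Approximating $P_{\rm s}(x_0)$ within a factor of $2$ is NP-hard on instances of margin at least $R$. A deterministic polynomial-time algorithm with additive error $1/10$ would imply $\mathrm P=\mathrm{BPP}$.*
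2. *Fix any $\rho\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm computes $P_{\rm s}(X_0)$ within $\varepsilon$, for boxes with sides at most $2\sigma$, in time polynomial in the instance size and $1/\varepsilon$.*
3. *Fix any $\rho\in(0,1)$, and allow each subsystem an additive binary control. It is NP-hard to distinguish an optimal safety probability of at least $0.9$ from one of at most $0.1$.*

By Theorem 1 and part 1, the complexity of relative approximation changes at gain one. Parts 2 and 3 explain why Theorem 1 fixes the initial state and the policy.

## V. Comparison with Existing Methods: Pros and Cons

- **Soundness.** As with SBFs and abstractions, the bounds hold with certainty. Plain Monte Carlo also attains additive accuracy from a fixed state, but only with statistical confidence. It needs exponentially many samples for the relative guarantee of Theorem 1.
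- **Accuracy.** The error is prescribed in advance. No barrier template has to be chosen.
- **Scalability.** A product grid has exponentially many cells in $n$. Theorem 1 uses polynomially many on every bounded-degree graph, including graphs of large treewidth.
- **Computational effort.** The degree of the polynomial depends on $d,\Delta,K,\rho$, and our bound on it is very large. The result establishes tractability and is not yet a practical tool.

## VI. Conclusion and Future Directions

For sparse small-gain networks with Gaussian noise, sound and arbitrarily tight verification of a given policy from a given state takes polynomial time. Three questions remain open: whether the exponent can be made practical, what happens at $\rho=1$, and whether the result extends to dense couplings or non-additive noise.

## VII. Proofs

### A. A Moment Bound

A *replica network* consists of finitely many *copies* of vertices. A copy $c$ of $v$ has one parent that is a copy of $u$ for each $u\in\mathrm{pa}(v)$, and $y_c=g_v(y_{\mathrm{pa}(c)})+w_c$. Every $w_c$ is standard Gaussian. Noises of copies of one vertex may be dependent, but the families belonging to different vertices are independent.

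The original network is an example. A path ending at $v$ lifts uniquely to a path ending at any given copy of $v$. We write $[c]$ for $c$ together with its parents.

**Lemma 1.** *Let $\mu=1/(8\Lambda^2)$. There is a constant $q\ge2$ such that, in every replica network:*

*(a) If $T$ consists of copies of distinct vertices, then $\mathbb E\exp(\mu\sum_{c\in T}|y_c|^2)\le e^{d|T|}$.*

*(b) If $c_v$ is a copy of $v$ for each $v\in B$, then*

$$\Big(\mathbb E\prod_{v\in B}|\varphi_v(y_{[c_v]})|^2\Big)^{1/2}\le\prod_{v\in B}e^d\|\varphi_v\|_q.$$

*Proof.* (a) Iterating the Lipschitz bound gives $|y_c|\le\sum_P\Gamma(P)(1+|w_{c(P)}|)$. The sum is over lifted paths ending at $c$, and $c(P)$ is the start of $P$. By Cauchy–Schwarz and the two path bounds,

$$\sum_{c\in T}|y_c|^2\le2\Lambda^2\sum_ca_c(1+|w_c|^2).$$

Here $a_c\ge0$, $\sum_ca_c\le|T|$, and the sum $a_u$ of $a_c$ over the copies of any vertex $u$ is at most $1$. Independence across vertices and Jensen's inequality within each family give

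$$\mathbb E\,e^{\frac14\sum_ca_c|w_c|^2}\le\prod_u(1-a_u/2)^{-d/2}\le e^{d|T|/2}.$$

This proves (a).

(b) For $T$ as in (a), put $\mathcal L=\exp\big(\frac12\sum_{c\in T}(|w_c|^2-|y_c|^2)\big)$. Integrating the noises from the last vertex to the first gives $\mathbb E[F(y_T)\mathcal L]=\int F\,d\gamma$ for $F\ge0$. With $s=1+1/(2\mu)$, Hölder's inequality and (a) yield

$$\mathbb EF(y_T)\le\|F\|_s\,(\mathbb E\mathcal L^{-2\mu})^{1-1/s}\le e^{d|T|}\|F\|_s. \tag{5}$$

Split $B$ into $\chi=(\Delta+1)^2$ classes, in each of which the sets $[v]$ are disjoint. Apply Hölder's inequality across classes, and apply (5) to $\prod|\varphi_v|^{2\chi}$ within each class. This proves (b) with $q=2\chi s$. ∎

### B. Proof of Theorem 2

It suffices to prove (2) for bounded $\varphi_v$, by truncation and Lemma 1(b). We may also take the $g_v$ smooth. Indeed, mollifying $g_v$ and restoring its value at $0$ preserves Definition 2, and the laws converge in total variation by Scheffé's lemma.

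*Step 1: Terms.* We will write each conditional cumulant $\kappa(B\mid y_1,\dots,y_j)$ as a finite sum of values of *terms*. A term $\tau$ of level $j$ has the following data.

- A replica network of vertices greater than $j$. Parents at most $j$ are the original vertices, and their states are parameters. A *node* is a copy or an original vertex at most $j$.
- A division of the copies into *tied* and *plain* ones. Noises of tied copies are functions of an auxiliary random vector $\omega$. Noises of plain copies are independent of each other and of $\omega$.
- A set of *frozen* nodes, which contains all tied copies and their parents.
- A set $C$ of plain copies that are frozen together with their parents.
- A nonempty vertex set $B$, called the *label*, and a node $c_v$ representing each $v\in B$.
- A function $\Psi$ of $\omega$ and the frozen states, and a square-integrable $Y(\omega)\ge0$, such that
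$$|\Psi|\le Y(\omega)\prod_{c\in C}|w_c|\prod_{v\in B}|\varphi_v(y_{[c_v]})|.$$
- A *load* $n_\tau(u)$ for each vertex $u$. It is at least the number of frozen nodes representing $u$, and at least $1$ if $u\in B$.

The *value* of $\tau$ is $U_\tau(y_1,\dots,y_j)=\mathbb E\Psi$. Its *mass* is

$$M(\tau)=(\mathbb EY^2)^{1/2}\,d^{|C|/2}\,(2e^d\delta)^{|B|}.$$

At level $0$, Cauchy–Schwarz and Lemma 1(b) give

$$2^{|B|}|U_\tau|\le M(\tau). \tag{6}$$

At level $N$, only singletons have nonzero conditional cumulants. We take one term for each $v$, with $\Psi=\varphi_v$, $Y=1$, $C=\emptyset$, frozen set $[v]$, and load $\mathbf 1_{[v]}$.

*Step 2: Differentiating a term.* Suppose that $j$ is not frozen in a term of level $j$. An *arm* is a path from $j$ to a frozen plain copy $s$ whose interior nodes are not frozen. We claim that

$$\nabla_{y_j}U_\tau\cdot\zeta=\sum_{\text{arms }P}\mathbb E\big[\Psi\,w_s^{\mathsf T}J_P\,\zeta\big], \tag{7}$$

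where $J_P$ is the product of the partial Jacobians along $P$. In particular, $\|J_P\|\le\Gamma(P)$.

Fix $\omega$. As integration variables, use the states of the frozen plain copies and the noises of the unfrozen copies. This change of variables is triangular and preserves Lebesgue measure. In these variables no frozen state depends on $y_j$. For tied copies this follows by induction, because their parents are frozen.

Hence only the densities $\gamma(y_s-g_s(y_{\mathrm{pa}(s)}))$ of the frozen plain copies depend on $y_j$, and the chain rule gives (7). Differentiation under the integral is justified because their means are uniformly Lipschitz in $y_j$ and $\Psi$ grows at most polynomially in the noises.

The endpoint $s$ of an arm has an unfrozen parent, so $s\notin C$.

If $j$ is frozen, we declare the one-vertex path $(j)$ to be the only arm. In both cases, at most $n_\tau(u)$ arms lie over any given path from $j$ to $u$.

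*Step 3: The DP step.* The law of total cumulance [17] states that

$$\kappa(B\mid y_{<j})=\sum_{\{B_1,\dots,B_p\}}\kappa_j\big(\kappa(B_1\mid y_{\le j}),\dots,\kappa(B_p\mid y_{\le j})\big).$$

The sum is over partitions of $B$, and $\kappa_j$ is the joint cumulant over $y_j=g_j+w_j$. By multilinearity, it suffices to expand $\kappa_j(U_1,\dots,U_p)$, where the $U_l$ are the values of terms $\tau_l$ with disjoint labels.

For $p=1$, make $j$ a plain copy. This gives a term of level $j-1$ with the same mass and load.

For $p\ge2$, cumulants are unchanged by adding constants. We therefore center $U_l$ whenever $j$ is not frozen in $\tau_l$, and leave the other $U_l$ as they are. Call the resulting functions $\tilde U_l$. Then

$$\kappa_j(U_1,\dots,U_p)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\ \mathbb E\prod_{b\in\mathcal P}\prod_{l\in b}\tilde U_l(g_j+\xi_b),$$

where $\mathcal P$ ranges over partitions of $\{1,\dots,p\}$ and the $\xi_b$ are independent standard Gaussians. For a centered factor, take a fresh standard Gaussian $\xi_l'$ and a fresh uniform angle $\theta_l\in[0,\pi/2]$. Integrating along a quarter circle gives

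$$\tilde U_l(g_j+\xi_b)=\tfrac\pi2\,\mathbb E\big[\nabla U_l(g_j+\xi_b\sin\theta_l+\xi_l'\cos\theta_l)\cdot\zeta_l\ \big|\ \xi_b\big],$$

where $\zeta_l=\xi_b\cos\theta_l-\xi_l'\sin\theta_l$. Now substitute (7).

Each choice of $\mathcal P$ and of one arm $P_l$ per term defines a term of level $j-1$, as follows.

- Take independent versions of the $p$ replica networks.
- In the $l$-th, replace $j$ by its own tied copy. Its noise is $\xi_b\sin\theta_l+\xi_l'\cos\theta_l$ for a centered factor, and $\xi_b$ otherwise. Both are standard Gaussian. Add the new random variables to $\omega$.
- Keep the frozen nodes frozen. Also freeze all nodes on the arms, and their parents.
- Add the endpoints of the nontrivial arms to the union of the old sets $C$.

The new factors $J_{P_l}$ and $w_s=y_s-g_s(y_{\mathrm{pa}(s)})$ depend only on frozen states. Since each endpoint $s$ is new to $C$, all requirements of Step 1 hold. The new load is $\sum_l(n_{\tau_l}+n_{P_l})$, where $n_P=\sum_{v\in P}\mathbf 1_{[v]}$. The new $Y$ is

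$$(|\mathcal P|-1)!\ \prod_lY_l\prod_{l\text{ centered}}\tfrac\pi2\Gamma(P_l)|\zeta_l|.$$

Each $\zeta_l$ is standard Gaussian, and those in different blocks are independent. Within a block, use Hölder's inequality and $\mathbb E|\zeta|^{2k}\le(2d)^kk!$. The new mass is then at most

$$(|\mathcal P|-1)!\prod_{b\in\mathcal P}|b|!\ \prod_l3d\,\Gamma(P_l)M(\tau_l).$$

We have $\sum_{\mathcal P}(|\mathcal P|-1)!\prod_b|b|!=\sum_k\frac{p!}{k}\binom{p-1}{k-1}\le2^pp!$. So, for fixed terms and arms, the new masses sum to at most

$$p!\,(6d)^p\prod_l\Gamma(P_l)M(\tau_l). \tag{8}$$

*Step 4: Summing the masses.* Choose $a>0$ with $\rho e^{a(\Delta+1)}<1$. Put

$$\hat\Gamma(P)=\Gamma(P)\,e^{a\sum_un_P(u)},\qquad G(j,u)=\sum_{P:\,j\to u}\hat\Gamma(P).$$

Paths with $\ell$ edges and a given vertex in a given position have total gain at most $K^2\rho^\ell$. Hence there is a constant $C_1$ such that, for all $j$ and $u$,

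$$\sum_{u'}G(j,u')\le C_1,\qquad\sum_{j'}G(j',u)\le C_1,\qquad\sum_Pn_P(u)\hat\Gamma(P)\le C_1.$$

Let $\eta=\min(a,1/2)/C_1$ and $a_j(u)=\eta\sum_{j'\le j}G(j',u)$, which lies in $[0,a]$. Define

$$W_j(\tau)=M(\tau)\,e^{\sum_ua_j(u)n_\tau(u)},\qquad S_j(u)=\sum_{\tau\text{ of level }j}n_\tau(u)W_j(\tau).$$

Then $S_N(u)\le r$, where $r=2(\Delta+1)e^{d+a(\Delta+1)}\delta$. Choose $\delta$ so small that

$$2r\le1,\qquad\sum_{p\ge2}p\,(6d)^p(2rC_1)^{p-1}\le\eta. \tag{9}$$

We prove by backward induction that

$$S_j(u)\le r+2r\eta\sum_{P\text{ starting after }j}n_P(u)\hat\Gamma(P)\le2r. \tag{10}$$

Assume (10) at level $j$. For a term of this level, put $\alpha(\tau)=\sum_un_\tau(u)G(j,u)$. This bounds the sum of $\hat\Gamma$ over its arms. Also

$$W_j(\tau)=W_{j-1}(\tau)e^{\eta\alpha(\tau)},\qquad\sum_\tau\alpha(\tau)W_{j-1}(\tau)\le2rC_1.$$

Consider the contribution to $S_{j-1}(u)$ from $p\ge2$. Passing from sets of terms to ordered tuples cancels the $p!$ in (8), and we then drop the disjointness of labels. The new load is a sum over $p$ indices. Single out one index and sum freely over the others. By (9), the contribution is at most

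$$\eta\sum_\tau n_\tau(u)\alpha(\tau)W_{j-1}(\tau)+\eta\sum_{P\text{ starting at }j}n_P(u)\hat\Gamma(P)\,S_j(\text{end of }P).$$

The terms with $p=1$ contribute $\sum_\tau n_\tau(u)W_{j-1}(\tau)$. Since $1+\eta\alpha\le e^{\eta\alpha}$, we obtain

$$S_{j-1}(u)\le S_j(u)+2r\eta\sum_{P\text{ starting at }j}n_P(u)\hat\Gamma(P).$$

This proves (10). By (6), the left side of (2) is at most $S_0(v)\le1$.

*Step 5: Zero-freeness.* The moment–cumulant formula gives

$$Z_A=Z_{A\setminus v}+\sum_{v\in B\subseteq A}\kappa(B)Z_{A\setminus B}.$$

By induction on $|A|$, we have $Z_{A\setminus v}\ne0$ and $|Z_{A\setminus B}/Z_{A\setminus v}|\le2^{|B|-1}$. Thus (2) implies (3). ∎

### C. Proof of Theorem 1

Membership of $x_0$ in $X_{\rm s}$ is checked directly. It remains to compute $Z(1,1)$, the probability of safety at times $1,\dots,H$. Below, $C$ denotes constants that may change from line to line.

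*Step 1: Light and heavy constraints.* We first show that $\gamma\{l_v=l\}\le C2^{-l}$, uniformly in $h$. Let $D'$ be the dimension of $y_{\mathrm{pa}(v)}$, let $l\ge1$, and put $s=D'h2^{1-l}$. If $l_v(y)=l$, then $y\in O_v$. At least one of the points $y\pm se_i$ lies outside $O_v$, because their convex hull contains the level-$(l-1)$ cube of $y$. For each choice of sign and $i$, convexity shows that such $y$ occupy length at most $s$ on every line parallel to $e_i$. This gives the bound.

Consequently, with $z_*=2^{1/(2q)}$,

$$\Big\|\sup_{|z|\le z_*}|I_v^z|\Big\|_q^q\le\sum_l2^{(l+1)/2}\min\{\gamma(O_v),C2^{-l}\}\le C\gamma(O_v)^{1/4}.$$

Choose $p_0>0$ so that this norm is at most $\delta$ whenever $\gamma(O_v)\le p_0$. Choose $\lambda_0\in(0,1)$ so that $\lambda_0$ times the norm is always at most $\delta$.

Estimate each $\gamma(O_v)$ within $p_0/4$, using a constant number of grid cubes. Call $v$ heavy if the estimate is at least $3p_0/4$, and light otherwise. Then heavy constraints have $\gamma(O_v)\ge p_0/2$ and light ones have $\gamma(O_v)\le p_0$. Let $A$ be the set of heavy constraints.

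If the margin is at least $R$, every $O_v$ is at distance at least $R-\Lambda\sqrt\Delta$ from the origin. So $A$ is empty when $R$ is a sufficiently large constant.

*Step 2: Many heavy constraints make safety unlikely.* Choose $A'\subseteq A$ with pairwise disjoint parent sets and $|A'|\ge|A|/\Delta^2$. Let $m_v$ be the conditional mean of $y_{\mathrm{pa}(v)}$ given the earlier time steps. Then

$$\sum_{v\in A'}|m_v|^2\le C|A'|+C\sum_{u\in T}|y_u|^2,$$

where $T$ is the set of grandparents and $|T|\le\Delta^2|A'|$. By Lemma 1(a) and Markov's inequality, there is a constant $M$ such that, except with probability $e^{-|A'|}$, at least half of the $v\in A'$ have $|m_v|\le M$.

By Cauchy–Schwarz, such a constraint is violated with conditional probability at least $\gamma(O_v)^2e^{-M^2}\ge p_1$, where $p_1=p_0^2e^{-M^2}/4$. Constraints of $A'$ at the same time are conditionally independent. Hence

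$$\prod_{v\in A'}\mathbf 1\{y_{\mathrm{pa}(v)}\notin O_v\}\,(1-p_1)^{-\mathbf 1\{|m_v|\le M\}}$$

has mean at most $1$. It follows that $Z(1,1)\le e^{-|A'|}+(1-p_1)^{|A'|/2}$. If $|A|>C\log(2/\varepsilon)$, we return $[0,\varepsilon]$. From now on, $|A|=O(\log(2/\varepsilon))$.

*Step 3: A zero-free region.* Let $\Omega=\{z:\operatorname{dist}(z,[0,1])<h\}$. Fix $t\in[0,1]$ and let $|z-t|<h$. The drifts $tg_v$ define a small-gain network. Under its law, (4) equals $\mathbb E\prod_v(1+\varphi_v)$. At constraint vertices, $\varphi_v$ is $-I_v^z$ or $-\lambda I_v^z$. At state vertices,

$$\varphi_v=\exp\big(e_v^{\mathsf T}(y_v-tg_v)-\tfrac12e_v^{\mathsf T}e_v\big)-1,\qquad e_v=g_v^z-tg_v.$$

Take $1+h\le z_*$. The Lipschitz bound gives $|g_v^z-zg_v|\le Ch$, and hence

$$|\varphi_v|\le\exp\big(Ch(1+|y_{[v]}|^2)\big)-1$$

with $C$ independent of $h$. Fix $h$ so small that the right side has $L^q(\gamma)$ norm at most $\delta$. These majorants and Lemma 1(b) show that $Z$ is holomorphic on $\Omega$. Theorem 2 applies whenever $|\lambda|\le\lambda_0$.

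Summing the principal logarithms of the ratios in (3) gives, on each disc $|z-t|<h$, a logarithm of $Z(z,0)$ of modulus at most $N$. These branches are real for real $z$, so they agree. They define a holomorphic $F$ on $\Omega$ with $F(0)=0$.

The ratio $Z(z,\lambda)/Z(z,0)$ is a polynomial in $\lambda$ of degree at most $|A|$. By (3), it is bounded by $2^{|A|}$ for $|\lambda|\le\lambda_0$. Its value $E(z)$ at $\lambda=1$ is therefore bounded by $(2/\lambda_0)^{|A|}$. In summary,

$$|F|\le N\ \text{ and }\ |E|\le(2/\varepsilon)^{O(1)}\ \text{ on }\Omega,\qquad Z(1,1)=e^{F(1)}E(1). \tag{11}$$

Both $e^{F(1)}$ and $E(1)$ lie in $[0,1]$, and $E=1$ if $A$ is empty. Computing $F(1)$ and $E(1)$ within $\varepsilon/20$ thus proves both claims of the theorem.

Put $\beta=1-e^{-2/h}$ and $\psi(\zeta)=-\frac h2\log(1-\beta\zeta)$, so that $\psi(0)=0$ and $\psi(1)=1$. On the closed disc of radius $(1+\beta)/(2\beta)>1$,

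$$-\tfrac h2\log2\le\operatorname{Re}\psi\le1+\tfrac h2\log2,\qquad|\operatorname{Im}\psi|\le\pi h/4.$$

So $\psi$ maps this disc into $\Omega$. By (11) and Cauchy's estimate, the Taylor polynomials of $F\circ\psi$ and $E\circ\psi$ of order $L=O(\log(2N/\varepsilon))$ have error at most $\varepsilon/40$ at $\zeta=1$. They are determined by the first $L$ Taylor coefficients of $\log Z(z,0)$ and $\log Z(z,1)$ at $z=0$. We take $L\ge|A|+\log N$.

*Step 4: Computing the coefficients.* Set $t=0$, so that the $y_v$ are independent, and let $\lambda\in\{0,1\}$. Give each vertex its own variable $z_v$. For $|z_v|\le r_1:=\min(h/2,\delta)$, all $\varphi_v$ have majorants of norm at most $\delta$. This includes the heavy ones, since $|I_v^z|\le|z|$.

Write $\varphi_v=\sum_{k\ge1}z_v^k\varphi_{v,k}$. The function $\varphi_{v,k}$ is a polynomial in $y_v$ of degree at most $k$, and it depends on the parents only through $Q_{k-1}$. For a multi-index $m$, let $a_m$ and $c_m$ be the coefficients of $Z$ and $\log Z$. Then

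$$a_m=\int\prod_{v:\,m_v>0}\varphi_{v,m_v}\,d\gamma,\qquad|m|\,a_m=\sum_{0\ne m'\le m}|m'|\,c_{m'}a_{m-m'}, \tag{12}$$

where $|m|=\sum_vm_v$.

Call $u$ and $v$ adjacent if $[u]\cap[v]\ne\emptyset$. If the support of $m$ is disconnected, then $Z$ factorizes once the other variables are set to zero, and so $c_m=0$. The adjacency graph has bounded degree. Hence there are $Ne^{O(L)}$ multi-indices with connected support and $|m|\le L$, and they can be listed in polynomial time [12]. Each has at most $2^L$ predecessors $m'\le m$.

We now compute $a_m$, for any $|m|\le L$, with error $\epsilon=e^{-C_2L}$ for any prescribed constant $C_2$. The integral has dimension at most $d(\Delta+1)L$. By Cauchy's estimate and Lemma 1(b), its integrand has $L^2$ norm at most $(e^d/r_1)^L$. Thus the region outside a ball of radius $\sqrt{C_3L}$ contributes at most $\epsilon/2$, for a suitable constant $C_3$.

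The level-$0$ cubes meeting this ball are indexed by integer vectors of dimension $O(L)$ and $\ell^1$ norm $O(L)$. There are $e^{O(L)}$ of them. Refine the variable $y_u$ to level $\max\{m_v:u\in\mathrm{pa}(v)\}$, or level $0$ if $u$ has no children. These levels sum to at most $\Delta L$, so each cube splits into at most $2^{d\Delta L}$ cells.

On each cell, the integral is a product of integrals of polynomials against the Gaussian density over $d$-dimensional boxes. These need only values of the $g_v$, tests of cube corners against the $O_v$, and one-dimensional Gaussian integrals, all to $L^{O(1)}$ bits. The total work is $e^{O(L)}$ times a polynomial in the instance size.

*Step 5: Error propagation.* Set the variables outside the support of $m$ to zero. On the polydisc of radius $r_1$, (3) gives $|Z|\ge2^{-L}$. Errors of size $\epsilon$ in the coefficients $a_{m'}$, $m'\le m$, change $Z$ by at most $2^L\epsilon$. They therefore change $\log Z$ by at most $2\cdot4^L\epsilon$, and they change the $c_m$ obtained from (12) by at most $2(4/r_1)^L\epsilon$.

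After summing over $m$, the computed coefficients are those of $F+F_1$ and $\log E+F_2$. Here $F_1$ and $F_2$ are polynomials of size $e^{O(L)}\epsilon$ on $|z|\le r_1$, where also $|E|\le2^L$. Exponentiate the second series, compose both with $\psi$, and apply Cauchy's estimate on a fixed small disc. The final error is $e^{O(L)}\epsilon$, with an implied constant independent of $C_2$. A large $C_2$ makes it at most $\varepsilon/40$. Since $L=O(\log(2N/\varepsilon))$, the running time is polynomial. ∎

### D. Proof of Corollary 1

Let $G_k(x)$ be the probability of entering $X_{\rm u}$ at one of the times $k+1,\dots,H$, given $x[k]=x$. The DP value function is $V_k=\mathbf 1_{X_{\rm u}}+\mathbf 1_{X_{\rm s}}G_k$. It satisfies $G_k(x)=\mathbb E[V_{k+1}(x[k+1])\mid x[k]=x]$ and $V_0=1-P_{\rm s}$.

Comparing Gaussians in total variation gives $|G_k(x)-G_k(x')|\le K\sqrt n\max_i|x_i-x_i'|/\sigma$. Put $\varepsilon'=\varepsilon/(2H+2)$. Round $x$ to a sufficiently fine grid and run the algorithm above. This gives a measurable $\hat G_k$ with $|\hat G_k-G_k|\le\varepsilon'$.

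Set $B_k=1$ on $X_{\rm u}$ and $B_k=\hat G_k+(2(H-k)+1)\varepsilon'$ on $X_{\rm s}$. Then $0\le B_k\le V_k+2(H-k+1)\varepsilon'$. On $X_{\rm s}$, the expectation of $B_{k+1}$ is at most $G_k+2(H-k)\varepsilon'\le B_k$. ∎

### E. Proof of Theorem 3

Here constants may also depend on $D$ and $J$. It suffices to reach error $O(\varepsilon)$. Scale so that $\sigma=1$, and put $\ell=1+\log(N/\varepsilon)$ and $\eta=\varepsilon/\sqrt\ell$.

*Step 1: Moving the boundaries.* We claim that enlarging every half-space by distance $\eta$, at times $k\ge1$, changes the safety probability by $O(\varepsilon)$. This is a multi-step analogue of Nazarov's Gaussian boundary estimate [25].

Condition on the past before time $k$. Let $p_r$ and $p_r^+$ be the probabilities of the original and enlarged half-spaces, and let $p=\sum_rp_r$. Then

$$p_r^+-p_r\le C\varepsilon p_r+\varepsilon/N.$$

This follows from the Mills ratio bound if $O_r$ is within distance $3\sqrt\ell$ of the conditional mean, and from the Gaussian tail bound otherwise.

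The constraints split into $\Delta^2$ classes with disjoint sets $M_r$. So some constraint is violated with probability at least $1-e^{-p/\Delta^2}$. Likewise, those disjoint from a given $M_r$ all hold with probability at most $e^{1-p/\Delta^2}$, independently of $x_{M_r}$. The probability of entering the enlarged unsafe set but not the original one is therefore at most

$$C\varepsilon\,pe^{-p/\Delta^2}+C\varepsilon/H\le C'\varepsilon\,(1-e^{-p/\Delta^2})+C\varepsilon/H.$$

The first term is at most $C'\varepsilon$ times the conditional probability of entering the enlarged set. Summing over its first entrance time proves the claim.

Now suppose that two systems of the form (1) have the same constraints. Suppose also that they can be coupled so that, with probability $1-\varepsilon$, all their vectors $x_{M_r}[k]$ differ by at most $\eta$. By the claim, their safety probabilities differ by $O(\varepsilon)$.

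*Step 2: Shifting.* We use the technique of Hochbaum and Maass [23]. Let $u$ be an integer chosen below, and put $b=\lceil D(2u+1)\Delta/\varepsilon\rceil$. For $s=0,\dots,b-1$, tile $\mathbb Z^D$ by cubic blocks of side $b$, shifted by $(s,\dots,s)$.

Call a constraint *interior* if the $u\Delta$-neighborhood of $M_r$ lies in one block. Each constraint is interior for all but an $\varepsilon$ fraction of the shifts. Let $P^{(s)}(x_0)$ be the probability that no interior constraint is violated. Considering the first violated constraint of an unsafe trajectory gives

$$P_{\rm s}(x_0)\le\min_sP^{(s)}(x_0)\le\frac1b\sum_sP^{(s)}(x_0)\le P_{\rm s}(x_0)+\varepsilon.$$

It therefore suffices to minimize each $P^{(s)}$ over $X_0$.

*Step 3: Decoupling the blocks.* Compute $\tilde x$ as in Section III-A from one corner of $X_0$. In each $f_{i,k}$, replace the states outside the block of $i$ by those of $\tilde x[k]$. The blocks become independent, and each satisfies Assumptions 1 and 2.

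Drive the original and decoupled systems from the same $x_0$ with the same noise. With probability $1-\varepsilon$, all noises are $O(\sqrt\ell)$. By the row-sum bound, every subsystem of both systems then stays within $O(\sqrt\ell)$ of $\tilde x$.

At a subsystem of an interior constraint, we can iterate the Lipschitz bound backward for $u$ steps, or until time $0$, without leaving the block. The two states thus differ by $O(\rho^u\sqrt\ell)$. This is at most $\eta/(2\sqrt\Delta)$ for some $u=O(\log(2\ell/\varepsilon))$. Rounding $x_0$ to a product grid in $X_0$, with mesh a small multiple of $\eta$, adds at most the same amount.

By Step 1, $P^{(s)}(x_0)$ is within $O(\varepsilon)$ of the product of the block safety probabilities at the rounded state. Each factor can be minimized separately. The number of grid points in a block is

$$O(1/\eta)^{db^D}=\exp\big((\log(2\ell/\varepsilon)/\varepsilon)^{O(1)}\big)\le C(\varepsilon)N.$$

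Evaluating each of them by Theorem 1 with accuracy $\varepsilon/n$ completes the proof. ∎

### F. Proof of Theorem 4

Take $\sigma=1$ throughout.

*Part 1.* Choose a rational $\eta\in(0,1]$ with $1+3\eta\le\rho$. Take a NAND circuit with fan-in and fan-out at most two and with $n$ nodes. Every Boolean circuit has such a form, with polynomial overhead. Use one subsystem per node, with positive states meaning true.

For a parameter $b$, put $A=6b/\eta^2$, and let $s(x)$ be $(1+\eta)x$ clipped to $[-A,A]$. Start from $x_0=0$. Input nodes always apply $s$ to their own state. A gate with inputs $j,j'$ has zero drift until its reading time. It applies $-\eta\min(x_j,x_{j'})$ at that time, and $s$ afterwards. All row and column sums of $\Gamma$ are at most $1+3\eta$.

Suppose that all noises have modulus at most $b$. Under $s$, a state of modulus at least $2b/\eta$ keeps its sign, and its next modulus is at least $\min\{(1+\eta/2)|x|,A-b\}$. After a constant number of steps it stays at least $A/2$ in modulus. A gate that reads such inputs obtains the correct sign and modulus at least $2b/\eta$.

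An input node evolves linearly until it leaves $(-2b/\eta,2b/\eta)$. It fails to leave within $T$ steps with probability at most $(4b/\eta)(1+\eta)^{1-T}$. By symmetry, the exit signs are independent and uniform.

Schedule the gates in topological order after time $T$, and let the unsafe set be $\{x_{\rm out}\le-A/2\}$. Choose $b\ge R$, $T$, and $H$ of size $O(n)$ so that the exceptional events have total probability at most $2^{-n}/100$. Then $P_{\rm s}(0)$ is within $2^{-n}/100$ of the acceptance probability of the circuit. The nominal trajectory is zero, so the margin is $A/2\ge R$.

A factor-$2$ approximation now decides satisfiability. An additive $1/10$ approximation distinguishes acceptance probability at least $2/3$ from at most $1/3$, which derandomizes BPP.

*Part 2.* Satisfiability of 3-CNF formulas is NP-hard even when each variable occurs at most four times [24]. Take such a formula with $m\ge2$ clauses, and use one subsystem for each variable and each clause. Put $\eta=\rho/4$, decreased to a rational if necessary. Variables have zero drift. The drift of a clause is $\eta$ times the maximum of its literals $\pm x_i$. Assumption 2 holds.

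Let $H=1$. Let $X_0$ be $[-1,1]$ in the variable coordinates and $\{0\}$ in the others. With $\Phi$ the standard normal distribution function, choose a rational $b$ such that $1-\Phi(b-\eta)\in[\frac1{4m},\frac1{2m}]$. A clause is unsafe if its state is at least $b$.

If the formula is satisfiable, then $P_{\rm s}(X_0)=\Phi(b-\eta)^m$. Otherwise, every $x_0$ gives some clause a nonpositive drift, so $P_{\rm s}(X_0)\ge\Phi(b-\eta)^{m-1}\Phi(b)$. Since $1-\Phi(b)\le e^{-\eta^2/2}(1-\Phi(b-\eta))$, the two cases differ by at least $(1-e^{-\eta^2/2})/(8m)$. This gap is inverse polynomial.

*Part 3.* Use the network of Part 2, but give variable $i$ the drift $Au_i$ with $u_i\in\{-1,1\}$. Let $x_0=0$ and $H=2$. A clause is unsafe if its state is at most $-\eta A/2$. For polynomially large $A$, all noises have modulus at most $\eta A/4$ with probability at least $0.9$. On this event, the trajectory is safe exactly when the first action satisfies the formula. ∎
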